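\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tx}[1]{\tilde{x}^{(#1)}}

\begin{document}

\title{Bounding the Loss of Private Federated Learning with Priority-Based Aggregation by One Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated learning (FL) with differential privacy (DP), a server averages noisy local models, possibly with unequal impact factors. Talaei and Izadi bound the expected excess loss of such a scheme after $T$ rounds by $\Theta+k_2T+k_1T^2/\epsilon+k_0T^3/\epsilon^2$, using the standard analysis of FedProx. We replace that analysis with one inequality, which compares a client's output with an explicit gradient step. The resulting proof has three displayed formulas and a telescoping sum, and it removes the term in $k_1$. The bound is false with its printed constants: $k_2$ must be replaced by its positive part, and $k_0$ must reflect the noise actually injected. We prove it with these corrections and give counterexamples to the printed form. For time-varying impact factors and nonnegative losses, the corresponding bound follows in one line when $T\geqslant2$ and can fail when $T=1$.
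\end{abstract}

\section{Introduction}
Phones, vehicles and sensors hold data that their owners may be unwilling to share. Federated learning (FL) trains a common model on such data by exchanging only parameters~\cite{mcmahan}. Since parameters also leak information, they are often perturbed to obtain differential privacy (DP)~\cite{dwork}. Since clients differ in quality, the server may also weight them unequally. A convergence analysis must then account for inexact local training, noise and weights together.

One line of work starts from FedProx, in which each client approximately solves a proximal problem. Li et al.\ bound the change of the loss in one round~\cite[Theorem~4]{li}. Wei et al.~\cite{wei} add Gaussian noise to this argument, and the note~\cite{comments} sums their estimate into a cubic polynomial in the number of rounds $T$. Talaei and Izadi~\cite{ti} allow arbitrary impact factors. Their main result, Theorem~2 of~\cite{ti}, is
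\begin{equation}
\E L(\tx{T})-L(x^*)\leqslant\Theta+k_2T+\frac{k_1T^2}{\epsilon}+\frac{k_0T^3}{\epsilon^2},
\label{eq:target}
\end{equation}
and their Theorem~3 extends it to factors that change over time.

The simplest proof we know of the underlying one-round estimate is the FedProx argument, which~\cite{ti} follows. It introduces the exact minimizer of each local problem and bounds its distance to two other points. It then sums the approximate optimality conditions to write the global step as a gradient plus an error vector. Finally, it feeds the distance bounds into an estimate of that vector. Other analyses work under different hypotheses. The work in~\cite{yuan} assumes Lipschitz losses and measures inexactness in function value, while~\cite{arif} takes closeness to a gradient step as its definition of inexactness.

In this paper, we use the fact that an explicit gradient step is itself an approximate solution of the local problem, and that two approximate solutions of a strongly convex problem are close. For exact proximal steps, this comparison appears in the proof of Theorem~3.5 of Drusvyatskiy and Lewis~\cite{dl}. Our observation is that its inexact form supplies everything that \eqref{eq:target} needs, with no loss in the constants. We treat the noise as is usual for stochastic gradients, by using its zero mean (see, e.g.,~\cite{gl}).

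Our contributions are the following.
\begin{itemize}
\item We prove the bound for fixed impact factors without exact local minimizers, an error vector, or a formula for the expected norm of the noise. The result holds with $k_1=0$.
\item We prove the bound for adaptive impact factors and $T\geqslant2$ without a second per-iteration analysis. We also give a version that charges only for actual changes of the factors.
\item We show that the statements printed in~\cite{ti} are false, so that corrections are unavoidable, and that our noise term is attained.
\end{itemize}

Section~II fixes notation, and Section~III describes the scheme. Sections~IV and~V treat fixed and adaptive impact factors. Section~VI contains the counterexamples, and Section~VII concludes.

\section{Preliminaries}
We recall the two ingredients of the scheme. All norms are Euclidean, and $[z]_+=\max\{z,0\}$.

\subsection{Federated Learning}
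Client $i\in\{1,\dots,N\}$ has $m_i$ samples, a differentiable loss $l_i:\mathbb{R}^d\to\mathbb{R}$, and an impact factor $p_i\geqslant0$, with $\sum_ip_i=1$. The global loss is $L=\sum_ip_il_i$. On receiving a model $x$, the client approximately minimizes
\begin{equation*}
h_i(y)=l_i(y)+\frac{\mu}{2}\norm{y-x}^2,\qquad\mu>0.
\end{equation*}

\begin{definition}[$\gamma$-inexact solution~\cite{li}]
For $\gamma\in[0,1]$, a point $y$ is a $\gamma$-inexact solution for client $i$ at $x$ if $\norm{\nabla h_i(y)}\leqslant\gamma\norm{\nabla l_i(x)}$.
\end{definition}

\subsection{Differential Privacy}
The Gaussian mechanism with parameters $(\epsilon,\delta)$ adds independent centered normal noise to each coordinate of a released vector. Its standard deviation is $c/\epsilon$ times the sensitivity, where $c\geqslant\sqrt{2\ln(1.25/\delta)}$~\cite{dwork}. We take the noise levels of~\cite{ti} as part of the algorithm and make no privacy claim. The sensitivity calculation behind them comes from~\cite{wei} and is disputed in~\cite{rajkumar}.

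\section{Personalized Noise in Federated Learning}
This section specifies the iteration and computes its total noise.

\subsection{Training Rounds}
Start from a fixed $\tx{0}=x^{(0)}$. In round $t+1$, client $i$ produces a $\gamma$-inexact solution $x_i^{(t+1)}$ at $\tx{t}$. Fresh noise is then drawn, and the server broadcasts
\begin{equation}
\tx{t+1}=\sum_{i=1}^Np_ix_i^{(t+1)}+n^{(t+1)}.
\label{eq:round}
\end{equation}
As in the analysis of~\cite{ti}, inexactness is required of the vectors that enter \eqref{eq:round}. The clipping level $B$ therefore affects only the size of the noise.

\subsection{Aggregated Noise}
Let $R\leqslant T$ be the number of exposed uploads, and put
\begin{equation*}
\sigma_C=\frac{2BcR}{\epsilon\min_im_i},\qquad
\sigma_A=\frac{2BcT\max_ip_i}{\epsilon\min_im_i}.
\end{equation*}
In each coordinate, every client adds noise of variance $\sigma_C^2$ before averaging, and the server adds noise of variance $[\sigma_A^2-\sigma_C^2\norm{p}^2]_+$. The total variance is the larger of $\sigma_A^2$ and $\sigma_C^2\norm{p}^2$. Thus $n^{(t)}\sim\mathcal{N}(0,\sigma^2I_d)$, where
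\begin{equation}
\sigma=\frac{2BcqT}{\epsilon\min_im_i},\quad
q=\max\Big\{\max_ip_i,\ \frac{R}{T}\norm{p}\Big\}.
\label{eq:sigma}
\end{equation}
In particular, $q=\max_ip_i$ whenever the server adds noise. We write $V=\E\norm{n^{(t)}}^2=d\sigma^2$.

\section{Convergence Analysis with\\ Fixed Impact Factors}
We first list the hypotheses and constants, and then give the proof.

\begin{assumption}\label{as:loss}
Each $l_i$ is convex and has a $\rho$-Lipschitz gradient. The function $L$ has a minimizer $x^*$, and $\Theta=L(x^{(0)})-L(x^*)$.
\end{assumption}

\begin{assumption}\label{as:const}
Almost surely, at $x=\tx{t}$ for $0\leqslant t<T$,
\begin{equation*}
\sum_ip_i\norm{\nabla l_i(x)}\leqslant A\norm{\nabla L(x)},\qquad
\norm{\nabla L(x)}\leqslant\beta.
\end{equation*}
\end{assumption}

Assumption~\ref{as:const} records the meaning of the parameters $A\geqslant1$ and $\beta$ in which \eqref{eq:target} is stated.\footnote{In~\cite{ti}, $\beta$ is written as a bound on $\norm{L}$. The symbol $\nabla$ is lost in the last step of the proof of their Lemma~2, and is present in~\cite{comments}.} The constants printed in~\cite{ti} are
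\begin{gather*}
k_2=\lambda_2\beta^2,\qquad
k_1=\frac{2\lambda_1\beta Bc\max_ip_i}{\max_im_i}\sqrt{\frac{2N}{\pi}},\\
k_0=\frac{4\lambda_0B^2c^2(\max_ip_i)^2}{(\max_im_i)^2},
\end{gather*}
where $\lambda_0=\rho/2$, $\lambda_1=1+\rho A(1+\gamma)/\overline{\mu}$, and
\begin{equation*}
\lambda_2=-\frac1\mu+\frac{A}{\mu}\Big(\gamma+\frac{\rho(1+\gamma)}{\overline{\mu}}\Big)
+\frac{\rho A^2(1+\gamma)^2}{2\overline{\mu}^2}.
\end{equation*}
Here $\overline{\mu}\in(0,\mu]$ is a modulus of strong convexity of the $h_i$, as in~\cite{li}. We shall use
\begin{equation*}
a=\frac{\gamma+\rho/\mu}{\mu},\quad b=\frac{1+\gamma}{\mu},\quad
\lambda=-\frac1\mu+aA+\frac\rho2b^2A^2.
\end{equation*}
Term by term, $\lambda\leqslant\lambda_2$.

The proof needs two elementary facts. First, $\nabla l_i$ is monotone, so $\langle\nabla h_i(y)-\nabla h_i(z),y-z\rangle\geqslant\mu\norm{y-z}^2$. By Cauchy--Schwarz,
\begin{equation}
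\mu\norm{y-z}\leqslant\norm{\nabla h_i(y)}+\norm{\nabla h_i(z)}.
\label{eq:close}
\end{equation}
Second, integrating the $\rho$-Lipschitz map $\nabla L$ along a segment gives
\begin{equation}
L(x+v)-L(x)\leqslant\langle\nabla L(x),v\rangle+\frac\rho2\norm{v}^2.
\label{eq:smooth}
\end{equation}

\begin{lemma}[One round]\label{lem:round}
Under Assumption~\ref{as:loss}, let $y_1,\dots,y_N$ be $\gamma$-inexact solutions at $x$, and let $n$ be a random vector with mean zero. Put $g=\nabla L(x)$ and $G=\sum_ip_i\norm{\nabla l_i(x)}$. Then
\begin{multline}
\E L\Big(\sum_ip_iy_i+n\Big)-L(x)\\
\leqslant-\frac{\norm{g}^2}{\mu}+a\norm{g}G+\frac\rho2b^2G^2+\frac\rho2\E\norm{n}^2.
\label{eq:lemma}
\end{multline}
\end{lemma}

\begin{proof}
Let $g_i=\nabla l_i(x)$ and $0\leqslant s\leqslant1/\mu$. At the gradient step $z=x-sg_i$ we have $\nabla h_i(z)=(1-s\mu)g_i+(\nabla l_i(z)-g_i)$, and the last bracket has norm at most $s\rho\norm{g_i}$. So \eqref{eq:close} gives
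\begin{equation}
\mu\norm{y_i-x+sg_i}\leqslant(\gamma+1-s\mu+s\rho)\norm{g_i}.
\label{eq:key}
\end{equation}
Put $u=\sum_ip_iy_i-x$. Averaging \eqref{eq:key} with weights $p_i$, at $s=1/\mu$ and at $s=0$, yields
\begin{equation}
\norm{u+g/\mu}\leqslant aG,\qquad\norm{u}\leqslant bG.
\label{eq:two}
\end{equation}
Since $\E n=0$, inequality \eqref{eq:smooth} with $v=u+n$ bounds the left side of \eqref{eq:lemma} by
\begin{equation*}
-\frac{\norm{g}^2}{\mu}+\langle g,u+g/\mu\rangle+\frac\rho2\norm{u}^2+\frac\rho2\E\norm{n}^2.
\end{equation*}
Now apply Cauchy--Schwarz and \eqref{eq:two}.
\end{proof}

By \eqref{eq:two}, $\norm{u}$ grows at most linearly in $\norm{x}$. Hence all iterates have finite second moments, and the expectations below are finite.

\begin{theorem}[Convergence bound for fixed impact factors]\label{th:fixed}
Under Assumptions~\ref{as:loss} and~\ref{as:const},
\begin{align}
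&\E L(\tx{T})-L(x^*)\notag\\
&\quad\leqslant\Theta+\lambda\sum_{t=0}^{T-1}\E\norm{\nabla L(\tx{t})}^2+\lambda_0TV\label{eq:strong}\\
&\quad\leqslant\Theta+\hat k_2T+\frac{\hat k_0T^3}{\epsilon^2},\label{eq:main}
\end{align}
where
\begin{equation*}
\hat k_2=[\lambda_2]_+\beta^2,\qquad
\hat k_0=\frac{4\lambda_0B^2c^2\,d\,q^2}{(\min_im_i)^2}.
\end{equation*}
\end{theorem}

\begin{proof}
Condition on everything that precedes the noise of round $t+1$, and apply Lemma~\ref{lem:round} at $x=\tx{t}$. As $G\leqslant A\norm{g}$, the expected increment of $L$ is at most $\lambda\norm{g}^2+\lambda_0V$. Taking expectations and summing over $t$ gives \eqref{eq:strong}. Then \eqref{eq:main} follows from $\lambda\leqslant[\lambda_2]_+$, $\norm{g}\leqslant\beta$ and \eqref{eq:sigma}.
\end{proof}

Thus \eqref{eq:target} holds with $\hat k_2$, $\hat k_0$ and any $k_1\geqslant0$, for all $\mu>0$ and $\gamma\in[0,1]$. Three comments relate this to the printed statement.

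\emph{The constants.} The positive part is needed because $\norm{g}\leqslant\beta$ does not give $\lambda_2\norm{g}^2\leqslant\lambda_2\beta^2$ when $\lambda_2<0$. In that case \eqref{eq:strong} keeps the valid negative term. The change in $k_0$ only inserts the true value of $V$. If $\lambda_2\geqslant0$ and the noise is as small as the printed $k_0$ presupposes, that is, $\lambda_0V\leqslant k_0T^2/\epsilon^2$, then \eqref{eq:strong} gives \eqref{eq:target} verbatim. One also gets \eqref{eq:target} verbatim if $\lambda_2\geqslant0$, $L$ is $\beta$-Lipschitz, and $\beta\E\norm{n}\leqslant k_1T/\epsilon$, as the printed $k_1$ presupposes. For this, use Lemma~\ref{lem:round} without noise and add $\beta\norm{n}$ in each round.

\emph{The existence of $A$.} In~\cite{ti}, $A$ is derived from the further hypothesis $\norm{\nabla l_i-\nabla L}\leqslant\varepsilon$. A finite $A$ need not exist, as the losses $(x\pm1)^2/2$ with equal weights show at $x=0$ (see also the discussion in~\cite{yuan}). Then \eqref{eq:target} says nothing. Lemma~\ref{lem:round} still applies, with $G\leqslant\beta+\varepsilon$, and gives \eqref{eq:main} with $\hat k_2$ replaced by $a\beta(\beta+\varepsilon)+\frac\rho2b^2(\beta+\varepsilon)^2$.

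\emph{Convexity.} It is used only in \eqref{eq:close}. If instead the $h_i$ are $\overline{\mu}$-strongly convex, the proof works with $a=(\gamma+\rho/\mu)/\overline{\mu}$ and $b=(1+\gamma)/\overline{\mu}$. Smoothness allows us to take $\overline{\mu}\geqslant\mu-\rho$, and then $\lambda_2-\lambda=A\gamma(\overline{\mu}+\rho-\mu)/(\mu\overline{\mu})\geqslant0$.

\section{Convergence Analysis with\\ Adaptive Impact Factors}
Now let round $t$ use factors $p^{(t)}$, chosen before its noise is drawn. Put $L_t=\sum_ip_i^{(t)}l_i$. The vector $p^{(0)}$ is fixed, and $x^*$ and $\Theta$ refer to $L_0$. Let $q$ bound the quantity in \eqref{eq:sigma} over all rounds. Let $\tau_t$ and $M$ be constants such that
\begin{gather*}
\tfrac12\sum_i\lvert p_i^{(t+1)}-p_i^{(t)}\rvert\leqslant\tau_t\qquad(0\leqslant t<T),\\
\E\max_il_i(\tx{t})\leqslant M\qquad(0\leqslant t\leqslant T).
\end{gather*}
Any uniform bound on the losses along the iterates, written $\max\{l_i\}$ in~\cite{ti}, can serve as $M$.

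Theorem~3 of~\cite{ti} asserts \eqref{eq:target} with constants $k_2'=\lambda_2'\beta^2+M/2$ and $k_1',k_0'\geqslant0$. The primes indicate that $A$ is replaced by a constant $A'$ satisfying $\sum_ip_i^{(t+1)}\norm{\nabla l_i}\leqslant A'\norm{\nabla L_t}$ at the $t$-th iterate. As before, $\lambda_2'$ must be read as $[\lambda_2']_+$. The losses also need a normalization, since subtracting a constant from all of them lowers $M$ and changes nothing else. We use the usual one, $l_i\geqslant0$.

\begin{theorem}[Convergence bound for adaptive impact factors]\label{th:adaptive}
Let Assumption~\ref{as:loss} hold with $l_i\geqslant0$.
\begin{enumerate}
\item For $T\geqslant2$,
\begin{equation*}
\E L_T(\tx{T})-L_0(x^*)\leqslant MT/2.
\end{equation*}
Hence \eqref{eq:target} holds with $[\lambda_2']_+\beta^2+M/2$, $k_1'$ and $k_0'$ as its constants. The same is true with $\inf L_T$ in place of $L_0(x^*)$.
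\item Suppose that Assumption~\ref{as:const} holds at each $\tx{t}$ for $p^{(t+1)}$ and $L_{t+1}$. Then, for $T\geqslant1$,
\begin{multline*}
\E L_T(\tx{T})-L_0(x^*)\\
\leqslant\Theta+\hat k_2T+\frac{\hat k_0T^3}{\epsilon^2}+M\sum_{t=0}^{T-1}\tau_t.
\end{multline*}
\end{enumerate}
\end{theorem}

\begin{proof}
For 1), $\E L_T(\tx{T})\leqslant M\leqslant MT/2$. The optimal value and the other terms of the bound are nonnegative.

For 2), change the factors first and take the step afterwards. The positive entries of $p^{(t+1)}-p^{(t)}$ sum to at most $\tau_t$, so $L_{t+1}-L_t\leqslant\tau_t\max_il_i$. The change at $\tx{t}$ therefore costs at most $\tau_tM$ in expectation. By Lemma~\ref{lem:round} for $L_{t+1}$, the step costs at most $\hat k_2+\hat k_0T^2/\epsilon^2$. Sum over $t$.
\end{proof}

Part~1) shows that a charge of $M/2$ per round makes the bound true regardless of the algorithm. Part~2) reduces to \eqref{eq:main} when the factors are constant.

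\section{Counterexamples and Sharpness}
Four scenarios justify our departures from the printed statements.

\subsection{Setting}
Let $\phi(x)=\sqrt{1+\norm{x}^2}-1$. This function is convex, its gradient is $1$-Lipschitz and has norm below $1$, and $\norm{x}-1\leqslant\phi(x)\leqslant\norm{x}$. Fix $B,c,\epsilon>0$, and take $N=2$, $T=R=1$, $\gamma=0$ and $\mu=\overline{\mu}=3$.

Unless stated otherwise, $l_1=l_2=\phi$, $p=(\frac12,\frac12)$ and $x^{(0)}=0$. We may then take $A=\beta=\rho=1$, which gives $\lambda_2=-1/6$, and we have $\Theta=0$. Both local solutions are $0$, so clipping is inactive. The left side of \eqref{eq:target} is $\E\phi(n^{(1)})>0$.

\subsection{Results}
\begin{enumerate}
\item \emph{Scenario 1 (the sign of $\lambda_2$).} Let $m_1=m_2\to\infty$. With $k_2=\lambda_2\beta^2$, the right side of \eqref{eq:target} tends to $-1/6$, whether $k_0$ or $\hat k_0$ is used. The inequality fails.

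\item \emph{Scenario 2 (the noise constants).} Replace $k_2$ by $\hat k_2=0$, but keep the printed $k_1$ and $k_0$. If $m_1$ is fixed and $m_2\to\infty$, the right side tends to $0$ and the left side stays fixed. If instead $d\to\infty$, the right side stays fixed and the left side is at least $\E\norm{n^{(1)}}-1\to\infty$. The inequality fails in both cases.

\item \emph{Scenario 3 (equality).} Take $l_1=l_2=\norm{x}^2/2$ and any $p$, $m_1$, $m_2$, $d$. Assumption~\ref{as:const} holds with $A=1$ and $\beta=0$, and both sides of \eqref{eq:main} equal $V/2$. So $\hat k_0$ cannot be lowered in Theorem~\ref{th:fixed}.

\item \emph{Scenario 4 (one adaptive round).} Take $d=1$, $l_1=\phi/4$, $l_2=\phi$, $p^{(0)}=(1,0)$, $p^{(1)}=(0,1)$ and $x^{(0)}=K\to\infty$. Both global losses have minimum $0$, and $A'=4$, $\beta=1$ are admissible. The local steps have length at most $1/3$, and the noise does not depend on $K$. Hence $\E L_1(\tx{1})=K+O(1)$ and $\Theta=K/4+O(1)$, and we may take $M=K+O(1)$. The adaptive bound of~\cite{ti} is then $3K/4+O(1)$, so it fails for $T=1$.
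\end{enumerate}

\section{Conclusion}
We proved the convergence bound for private FL with personalized impact factors, in corrected form, from the single comparison \eqref{eq:key} between a local solution and a gradient step. One endpoint of this inequality controls the direction of the aggregated update, and the other controls its length. The coefficient obtained is no larger than that of the FedProx argument, and the term of order $T^2/\epsilon$ disappears. Time-varying impact factors require no further analysis of the local problems.

\end{document}
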